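\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\F{\mathbf{F}}
\def\e{\mathbf{e}}
\def\E{\widetilde{\mathrm{E}}}

\title[Exact moment relaxations for multifacility location]{Exact moment relaxations for continuous multifacility ordered median location, at an order independent of the number of demand points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the location of $p$ facilities in a compact, convex, semidefinite representable subset of $\R^d$, minimizing an ordered median, with nonnegative weights, of the $\ell_\tau$-distances from $n$ demand points. The moment hierarchy of the standard mixed integer conic formulation may need order $\Omega(\sqrt n)$ to be exact, even for $p=d=1$. We add polynomial equations that enforce closest allocation and correct sorting. For every rational $\tau\ge1$, the hierarchy is then exact at an order depending only on $p$, $d$ and $\tau$. For integer $\tau$, order $(3\tau+1)pd+2\tau+4$ suffices. For $\tau>1$ and $d\geq 2$, some instances need order $\Omega(pd)$. The method also shows that order $N+3$ gives the convex hull of any mixed 0-1 semidefinite program in which each disjunction has pairwise disjoint alternatives in a common $N$-dimensional projection, whatever the number of binary variables.
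\end{abstract}

\maketitle

\section{Introduction}

Continuous location-allocation problems ask for $p$ facilities in $\R^d$ that serve $n$ demand points as well as possible, each demand point using its closest facility. They are NP-hard in the plane for both the median and the center objective \cite{MS84}. The ordered median objective \cite{NP05} contains these two and many others: the $n$ distances are sorted, and the $\ell$-th largest is multiplied by a weight $\lambda_\ell$.
\medskip

Blanco, Puerto and El-Haj Ben-Ali \cite{BPE} formulated this problem, in any dimension and for any rational $\ell_\tau$-norm, as a mixed integer second order cone program, and applied to it the moment hierarchy of Lasserre \cite{Las01}. Conic formulations of such problems continue to be developed \cite{BLM26}. The convergence result in \cite{BPE} is asymptotic, with a rank test that may detect exactness afterwards. Since the size of a relaxation is exponential in its order, the value of the approach depends on the order at which it becomes exact. General theory says little about this. For 0-1 programs the guaranteed order is about the number of binary variables \cite{Las02}, which is $n^2+np$ here, and the generic finite convergence theorem of Nie \cite{Nie14} does not bound the order. On the other hand, there are only $n^{O(pd)}$ Euclidean Voronoi partitions of the demand points \cite{IKI94}. It is natural to ask whether a moment relaxation can benefit from this without being given the list of partitions.
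\medskip

Exactness at low order is known when monomials of low degree span the functions on a finite variety (Laurent \cite{Lau07}; see also \cite{GPT10}), and when feasible points have few ones (Karlin, Mathieu and Nguyen \cite{KMN11}). We connect this line of work with the polynomial method of learning theory. Monomials of low degree span the functions on a class of small Vapnik--Chervonenkis dimension, an idea going back to Frankl and Pach \cite{FP83}. Hanneke, Meng, Moran and Shaeiri \cite{HMMS26} extended this to larger alphabets, using the pseudo-cubes of Daniely and Shalev-Shwartz \cite{DS14}. The first step of Proposition~\ref{pr:dec} is a form of their spanning argument. Lemma~\ref{lem:helly} is close to the minimum norm compression scheme for linear predictors in \cite{DS14}.
\medskip

In this paper we first prove a general theorem on mixed 0-1 semidefinite programs (Theorem~\ref{th:general}). If the alternatives of every disjunction are pairwise disjoint in one $N$-dimensional projection, then order $N+3$ gives the convex hull. We then turn to the location problem, with arbitrary nonnegative weights and a compact, convex, semidefinite representable domain. We add to the formulation of \cite{BPE} continuous counterparts of the closest assignment constraints of discrete location \cite{EMR12}, together with similar constraints for the sorting. The resulting hierarchy is exact at an order that depends neither on $n$ nor on the data. The order is $O(\tau pd)$ for integer $\tau$ (Theorem~\ref{th:integer}); for other rational $\tau$ our bound is not explicit (Theorem~\ref{th:rational}). For the Euclidean norm and nonincreasing weights, which include the $p$-median and the $p$-center, order $p(d+1)+3$ is enough (Corollary~\ref{cor:euclid}). Two lower bounds, both with nonmonotone weights, complete the results. Without the new constraints the order must grow with $n$ (Theorem~\ref{th:sqrt}). With them it must still grow linearly with $pd$ when $\tau>1$ and $d\ge 2$ (Theorem~\ref{th:pd}). These results concern the strength of convex relaxations, and we do not claim a better running time than enumeration.

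\section{Preliminaries}

We work with systems in variables $X$ that consist of polynomial equations $g(X)=0$ and linear matrix inequalities $G(X)\succeq0$. Linear inequalities are the $1\times1$ case, and a binary variable $z$ is one subject to $z^2=z$. For $r\ge1$, let $\Lambda_r$ be the set of linear functionals $L$ on the polynomials of degree at most $2r$ such that:
\begin{enumerate}
\item[(M1)] $L(1)=1$, and $L(q^2)\ge0$ whenever $\deg q\le r$;
\item[(M2)] $L(gq)=0$ for every equation $g$, whenever $\deg g+\deg q\le 2r$;
\item[(M3)] $L(Q^TGQ)\ge0$ for every inequality $G$ and every vector $Q$ of polynomials of degree at most $r-1$.
\end{enumerate}
These are the usual conditions on the moment and localizing matrices \cite{Las01,HL06}. We call $L\in\Lambda_r$ a \emph{moment functional of order $r$}. Minimizing $L(c)$ over $\Lambda_r$, for a linear objective $c$, is a semidefinite program, the \emph{relaxation of order $r$}. Evaluation at a feasible point belongs to every $\Lambda_r$, and the restriction of a moment functional to a lower order is again a moment functional.

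For polynomials of degree at most $r$ put $\langle f,q\rangle=L(fq)$. We call $f$ \emph{null} if $\langle f,f\rangle=0$, and write $f\approx q$ if $f-q$ is null. By the Cauchy--Schwarz inequality, null polynomials form a subspace and are orthogonal to all polynomials of degree at most $r$. If $\delta$ is not null, we define the \emph{conditioned} functional
$$L^\delta(q)=L(\delta^2q)/L(\delta^2).$$

\begin{lemma}\label{lem:basic}
Let $L\in\Lambda_r$.
\begin{enumerate}
\item[(a)] The point $L(X)$ satisfies all the matrix inequalities and linear equations of the system.
\item[(b)] Equations of degree at most $r$ are null. If $f\approx0$ and $\deg f+\deg q\le r-1$, then $fq\approx0$.
\item[(c)] If $\delta$ is not null and $\deg\delta\le m\le r-1$, then $L^\delta\in\Lambda_{r-m}$. A polynomial of degree at most $r-m-1$ that is null for $L$ is null for $L^\delta$.
\item[(d)] If $r\ge2$ and $z_1,\dots,z_k$ are binary variables subject to $\sum_jz_j=1$, then $z_jz_{j'}\approx0$ for $j\ne j'$.
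\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by taking constant multipliers in (M2) and (M3). The first claim of (b) is a case of (M2). If $f\approx0$, $\deg f\le r-2$ and $X_1$ is a variable, then $\langle fX_1,fX_1\rangle=\langle f,fX_1^2\rangle=0$. Iteration and linearity give the second claim. Part (c) follows from the definitions and (b). Finally, (M2) gives $\sum_{j'\ne j}L(z_j^2z_{j'}^2)=L(z_j(1-z_j))=0$, and every term is nonnegative.
\end{proof}

We shall use Helly's theorem, the Tarski--Seidenberg theorem, and the following three results.

\begin{theorem}[Warren \cite{War68}, Pollack and Roy \cite{PR93}]\label{th:warren}
Any $m\ge1$ real polynomials of degree at most $c$ in $N$ variables take at most $Cm^N$ sign vectors in $\{-,0,+\}^m$, where $C$ depends only on $c$ and $N$.
\end{theorem}

\begin{theorem}[Effective real Nullstellensatz; see \cite{LPR20}]\label{th:null}
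For all $m,c,N$ there is a number $B$ with the following property. If real polynomials $g_1,\dots,g_m$ of degree at most $c$ in $N$ variables have no common real zero, then $1+\sum_lq_l^2=\sum_{i}c_ig_i$ for some polynomials $q_l,c_i$ of degree at most $B$.
\end{theorem}

\begin{theorem}[Grigoriev \cite{Gri01}, Laurent \cite{Lau03}]\label{th:GL}
For odd $m\ge3$ there is a linear functional $\E$ on the functions of $\xi\in\{-1,1\}^m$ of degree at most $m-1$ such that $\E(1)=1$, $\E(\xi_\gamma\xi_{\gamma'})=-1/(m-1)$ for $\gamma\neq\gamma'$, and $\E(\varphi^2)\ge0$ whenever $\deg\varphi\le(m-1)/2$.
\end{theorem}

\section{Moment relaxations of disjunctive problems with a low dimensional projection}

This section does not refer to location problems. We give a combinatorial condition under which a moment functional is a convex combination of functionals with integral decisions, and then show that convexity supplies this condition.

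\subsection{A decomposition of moment functionals}

Let $L\in\Lambda_r$ and let $E$ be a finite set of \emph{items}. A family of \emph{selectors of degree $\mu$}, where $2\mu\le r-1$, consists of a finite set $J_e$ for each item $e$ and of polynomials $b_{ej}$, $j\in J_e$, of degree at most $\mu$, such that
$$\sum_{j\in J_e}b_{ej}\approx1,\qquad b_{ej}b_{ej'}\approx0\quad(j\ne j').$$
It follows that $b_{ej}^2\approx b_{ej}$. A \emph{pattern} on $S\subseteq E$ is an element $h\in\prod_{e\in S}J_e$. We put $b_h=\prod_{e\in S}b_{e,h_e}$ and call $h$ \emph{live} if $b_h$ is not null. If $h$ is live and $\mu(|S|+1)\le r-1$, then $(b_{e,h_e}-1)b_h\approx0$ by Lemma~\ref{lem:basic}(b). In other words,
\begin{equation}\label{eq:live}
b_{e,h_e}\approx1\quad\text{under } L^{b_h},\text{ for all } e\in S.
\end{equation}

A nonempty set $\mathcal B$ of patterns on $S$ is a \emph{pseudo-cube} if, for every $h\in\mathcal B$ and $e\in S$, some $h'\in\mathcal B$ differs from $h$ at $e$ and nowhere else. A pseudo-cube has at least $2^{|S|}$ elements. Indeed, it takes at least two values at the first item, and fixing either of them leaves a pseudo-cube on the remaining items.

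\begin{prop}\label{pr:dec}
Let $L\in\Lambda_r$ have selectors of degree $\mu$, and let $r\ge\mu(m+2)+1$. Suppose that for every $S\subseteq E$ with $|S|=m+1$, the live patterns on $S$ contain no pseudo-cube. Then there are polynomials $\delta_h$ of degree at most $\mu m$, none of them null, indexed by some of the patterns $h$ on $E$, such that
\begin{equation}\label{eq:dec}
L(q)=\sum_hL(\delta_h^2)\,L^{\delta_h}(q)\qquad\text{whenever }\deg q\le r-\mu m.
\end{equation}
This is a convex combination of functionals $L^{\delta_h}\in\Lambda_{r-\mu m}$. Under $L^{\delta_h}$ we have $b_{ej}\approx1$ if $j=h_e$, and $b_{ej}\approx0$ otherwise.
\end{prop}

\begin{proof}
Let $V$ be the span of the products $b_g$, where $g$ is a pattern on at most $m$ items. The bound on $r$ allows every use of Lemma~\ref{lem:basic}(b) below.

First we show that, for $|S|=m+1$, each $b_h$ with $h$ a pattern on $S$ is equivalent to an element of $V$. Let $H$ be the set of live patterns on $S$. For $e\in S$ and a pattern $g$ on $S\setminus\{e\}$, let $\chi_g\in\R^H$ be the indicator vector of the live extensions of $g$. Suppose that $\varphi\in\R^H$ is nonzero and orthogonal to all the $\chi_g$. Then the sum of $\varphi$ over the live extensions of any $g$ is zero, so the support of $\varphi$ is a pseudo-cube. This is excluded, and hence the $\chi_g$ span $\R^H$. The linear map $\varphi\mapsto\sum_{h\in H}\varphi(h)b_h$ sends $\chi_g$ to a polynomial equivalent to $b_g\sum_jb_{ej}\approx b_g$. This proves the claim for live $h$, and the other $b_h$ are null.

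Next, let $\overline V$ be the Euclidean space obtained from $V$ by identifying equivalent polynomials. If $g$ involves the item $e$, then $b_{ej}b_g$ is equivalent to $b_g$ or to $0$. Otherwise it is the product of a pattern on at most $m+1$ items. So multiplication by $b_{ej}$ induces an operator $T_{ej}$ on $\overline V$. It is self-adjoint, because $\langle T_{ej}f,f'\rangle=L(b_{ej}ff')$. Moreover,
$$\langle T_{ej}T_{e'j'}f,f'\rangle=\langle T_{e'j'}f,T_{ej}f'\rangle=L(b_{ej}b_{e'j'}ff').$$
Thus all these operators commute, and $T_{ej}T_{ej'}=0$ for $j\ne j'$. Since $\sum_jT_{ej}$ is the identity, they are orthogonal projections. Their joint eigenspaces are indexed by patterns on $E$. Let $\delta_h\in V$ represent the nonzero components of the constant polynomial $1$ in these eigenspaces. Then
$$\sum_h\delta_h\approx1,\qquad b_{ej}\delta_h\approx\begin{cases}\delta_h&\text{if } j=h_e,\\0&\text{otherwise,}\end{cases}$$
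which gives the last assertion.

Finally, let $\deg q\le r-\mu m$. Using $\sum_h\delta_h\approx1$ twice, we get $L(q)=\sum_{h,h'}L(\delta_h\delta_{h'}q)$. If $h\ne h'$, choose $e$ with $h_e\ne h'_e$ and put $b=b_{e,h_e}$. Then
$$L(\delta_h\delta_{h'}q)=\langle b\delta_h,\delta_{h'}q\rangle=\langle\delta_hq,b\delta_{h'}\rangle=0.$$
This proves \eqref{eq:dec}, and the choice $q=1$ shows that its coefficients add up to one.
\end{proof}

The polynomials $\delta_h$ are obtained from the moment matrix by a simultaneous diagonalization, as in the extraction procedure of \cite{HL05}.

\subsection{Convex alternatives}

Suppose that convex sets $C_{ej}\subseteq\R^N$, $j\in J_e$, are attached to each item $e$. We say that $e$ is \emph{ambiguous} at $y\in\R^N$ if $y\in C_{ej}$ for two different indices $j$.

\begin{lemma}\label{lem:helly}
Suppose that at most $\nu$ items are ambiguous at any point of $\R^N$, and let $|S|>N+\nu$. Then the patterns $h$ on $S$ with $\bigcap_{e\in S}C_{e,h_e}\ne\emptyset$ contain no pseudo-cube.
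\end{lemma}
\begin{proof}
Suppose that $\mathcal B$ is one. For each $h\in\mathcal B$ pick a point of $C_h=\bigcap_{e\in S}C_{e,h_e}$, and replace $C_{ej}$ by the convex hull of the points picked for the patterns with $h_e=j$. We may therefore assume that the sets are compact. Let $y_h$ be the point of $C_h$ of least Euclidean norm, and fix $h\in\mathcal B$ for which this norm is largest.

The open ball $U=\{y:\|y\|_2<\|y_h\|_2\}$ misses $C_h$. By Helly's theorem, at most $N+1$ of the sets $U$ and $C_{e,h_e}$ already have empty intersection. One of them is $U$, because $C_h\neq\emptyset$. So there is $S_0\subseteq S$ with $|S_0|\le N$ such that $y_h$ is the unique point of least norm in $C=\bigcap_{e\in S_0}C_{e,h_e}$.

Let $e\in S\setminus S_0$, and let $h'\in\mathcal B$ differ from $h$ exactly at $e$. Then $y_{h'}\in C$ and $\|y_{h'}\|_2\le\|y_h\|_2$, so $y_{h'}=y_h$. Hence $e$ is ambiguous at $y_h$. There are more than $\nu$ such items, a contradiction.
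\end{proof}

Let $P$ be a convex set given by linear matrix inequalities and linear equations. Assume that its variables $X$ include groups $(z_{ej})_{j\in J_e}$, $e\in E$, with $\sum_jz_{ej}=1$ among the equations. Let $P_I$ be the set of points of $P$ at which all $z_{ej}$ are binary, and let $\Lambda_r$ refer to the system that describes $P_I$. Any mixed 0-1 semidefinite program can be put in this form, by pairing a binary variable with its complement.

\begin{theorem}\label{th:general}
Let $y$ be an affine map of the variables into $\R^N$, and let $C_{ej}=\{y(X):X\in P,\ z_{ej}=1\}$. If at most $\nu$ items are ambiguous at any point of $\R^N$, then
$$\{L(X):L\in\Lambda_r\}=\operatorname{conv}P_I\qquad\text{for all } r\ge N+\nu+3.$$
In particular, order $N+3$ suffices if for each $e$ the sets $C_{ej}$ are pairwise disjoint.
\end{theorem}
\begin{proof}
Convex combinations of evaluations give the inclusion $\supseteq$. Let $L\in\Lambda_r$. By Lemma~\ref{lem:basic}(d), the $z_{ej}$ are selectors of degree $1$. Let $h$ be a live pattern on a set $S$ of $N+\nu+1$ items. By Lemma~\ref{lem:basic}(a),(c) and \eqref{eq:live}, the point $L^{b_h}(X)$ lies in $P$ and has $z_{e,h_e}=1$ for all $e\in S$. Its image under $y$ lies in $\bigcap_{e\in S}C_{e,h_e}$. By Lemma~\ref{lem:helly}, Proposition~\ref{pr:dec} applies with $m=N+\nu$. It expresses $L(X)$ as a convex combination of points $L^{\delta_h}(X)\in P_I$.
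\end{proof}

\begin{ex}
Consider a layer of rectifiers $v_e=\max\{0,f_e(y)\}$, $e\in E$, with $f_e$ affine and $y$ in a box of $\R^N$. For large $M$ it is modelled by $0\le v_e\le Mz_e$ and $f_e(y)\le v_e\le f_e(y)+M(1-z_e)$, with $z_e$ binary. The item $e$ can be ambiguous only where $f_e(y)=0$. If no point lies on more than $N$ of these hyperplanes, then order $2N+3$ gives the convex hull of the graph of the layer, however wide the layer is.
\end{ex}

\begin{ex}
Theorem~\ref{th:general} fails if one multiplies the constraints only by products of literals $z_i$ and $1-z_i$, in the manner of Sherali and Adams. Let $u_1,\dots,u_n$ be equally spaced unit vectors of $\R^2$, and let $P$ be given by
$$\|y\|_2\le1,\qquad 0\le z_i\le1,\qquad\|y-u_i\|_2\le2(1-z_i),\qquad u_i^Ty\le\cos(2\pi/n)+z_i.$$
Here $N=2$ and $\nu=0$, so order $5$ gives the valid inequality $\sum_iz_i\le1$. Now let $2\le k<n/3$. Give weight $1/(3k)$ to each feasible point $(y,z)=(u_i,\e_i)$, where $\e_i$ is the $i$-th unit vector, and the negative weight $1-n/(3k)$ to the origin. Multiply this signed measure by a product of at most $k$ literals. If some literal is positive, the result is a nonnegative multiple of a feasible point mass. Otherwise its mass is at least $2/3$, and its mean has $\|y\|_2\le1/2$ and $0\le z_i\le1/4$, so the mean lies in $P$. Yet the measure gives $\sum_iz_i$ the value $n/(3k)>1$.
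\end{ex}

\section{Exact relaxations of single allocation multifacility ordered median problems}

We are given demand points $a_1,\dots,a_n\in\R^d$, weights $\lambda_1,\dots,\lambda_n\ge0$ and a rational number $\tau=\alpha/\beta\ge1$, where $\alpha,\beta$ are positive integers. The domain $\K\subset\R^d$ is nonempty, compact and convex, and is described by linear matrix inequalities, possibly with auxiliary variables. For $x=(x_1,\dots,x_p)$ put $d_i(x)=\min_j\|x_j-a_i\|_\tau$, and let $d_{(1)}(x)\ge\dots\ge d_{(n)}(x)$ be these distances in sorted order. The problem is
$$\rho=\min_{x\in\K^p}f_\lambda(x),\qquad f_\lambda(x)=\sum_{\ell=1}^n\lambda_\ell\,d_{(\ell)}(x).$$
The unconstrained problem is included. One can take for $\K$ a box containing the demand points, since projection onto that box increases no distance to them.

\subsection{A formulation with closest allocation and sorting rules}

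Let $M$ bound the distances from the demand points to the points of $\K$. In the following, $i,i',\ell$ range over $\{1,\dots,n\}$, $j,j'$ over $\{1,\dots,p\}$ and $k$ over $\{1,\dots,d\}$. The formulation of \cite[Section 4.1]{BPE} is
\begin{align}
\min\quad&\sum_{\ell}\lambda_\ell\theta_\ell\tag{$\F_0$}\\
\text{s.t.}\quad&x_j\in\K,\qquad\|x_j-a_i\|_\tau\le u_{ij},\label{c:norm}\\
&u_{ij}\le t_i+M(1-z_{ij}),\qquad t_i\ge0,\label{c:alloc}\\
&t_i\le\theta_\ell+M(1-w_{i\ell}),\qquad\theta_1\ge\dots\ge\theta_n\ge0,\label{c:sort}\\
&\sum_jz_{ij}=1,\qquad\sum_iw_{i\ell}=1,\qquad\sum_\ell w_{i\ell}=1,\qquad z,w\text{ binary}.\label{c:bin}
\end{align}
As in that paper, each norm constraint is written as
\begin{equation}\label{c:power}
v_{ijk}\ge\pm(x_{jk}-a_{ik}),\qquad\zeta_{ijk}\ge0,\qquad v_{ijk}^\alpha\le\zeta_{ijk}^\beta u_{ij}^{\alpha-\beta},\qquad\sum_k\zeta_{ijk}\le u_{ij}.
\end{equation}
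Each power inequality is replaced by a system of homogeneous $2\times2$ linear matrix inequalities with its own auxiliary variables \cite{BN01,BPE14}.

In $\F_0$ every allocation and every permutation is feasible, and only the objective discourages the wrong ones. We exclude them by means of \emph{rules}. Introduce two variables $\kappa,\kappa'$ with $\kappa\kappa'=1$. For polynomials $b$ and $f$,
$$b\Rightarrow f\ge0\ \text{ stands for }\ b\,(f-\sigma^2)=0,\qquad b\Rightarrow f>0\ \text{ stands for }\ b\,(f-\sigma^2-\kappa^2)=0,$$
where $\sigma$ is a new variable for each rule. We take binary variables $s_{ijk}$ and impose
\begin{equation}\label{r:sign}
s_{ijk}\Rightarrow x_{jk}-a_{ik}\ge0,\qquad 1-s_{ijk}\Rightarrow a_{ik}-x_{jk}>0.
\end{equation}
Then $A_{ijk}=(2s_{ijk}-1)(x_{jk}-a_{ik})$ equals $|x_{jk}-a_{ik}|$. If $\tau$ is an integer, let $D_{ij}=\sum_kA_{ijk}^\tau$. Otherwise add variables $\eta_{ijk}$ with $\eta_{ijk}^{2\beta}=A_{ijk}$, and let $D_{ij}=\sum_k\eta_{ijk}^{2\alpha}$. In both cases the polynomial $D_{ij}$ equals $\|x_j-a_i\|_\tau^\tau$ at feasible points. The closest allocation rules are
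\begin{equation}\label{r:alloc}
z_{ij}\Rightarrow D_{ij'}-D_{ij}\ge0\quad(j'>j),\qquad z_{ij}\Rightarrow D_{ij'}-D_{ij}>0\quad(j'<j).
\end{equation}
Define the polynomials $T_i=\sum_jz_{ij}D_{ij}$ and $o_{ii'}=\sum_{\ell<\ell'}w_{i\ell}w_{i'\ell'}$. The latter indicates that $i$ is sorted before $i'$. The sorting rules are
\begin{equation}\label{r:sort}
o_{ii'}\Rightarrow T_i-T_{i'}\ge0,\qquad o_{i'i}\Rightarrow T_{i'}-T_i>0\qquad(i<i').
\end{equation}
We denote by $\F_1$ the formulation $\F_0$ with all these additions, and by $\rho_r(\F_0)$ and $\rho_r(\F_1)$ the values of the relaxations of order $r$. The additions have size polynomial in $n,p,d$ for fixed $\tau$.

\begin{lemma}\label{lem:valid}
Every $x\in\K^p$ extends to a feasible point of $\F_1$ with objective value $f_\lambda(x)$. Every feasible point of $\F_0$ has objective value at least $f_\lambda(x)$. Hence $\rho_r(\F_0)\le\rho_r(\F_1)\le\rho$.
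\end{lemma}
\begin{proof}
Given $x$, let $s$ record the signs, let $z$ choose the closest facility of least index, and let $w$ sort the distances, with ties broken by index. Put $u_{ij}=\|x_j-a_i\|_\tau$, $t_i=d_i(x)$, $\theta_\ell=d_{(\ell)}(x)$, $v_{ijk}=|x_{jk}-a_{ik}|$ and $\zeta_{ijk}=v_{ijk}^\tau u_{ij}^{1-\tau}$, with $\zeta_{ijk}=0$ if $u_{ij}=0$. Choose $\kappa>0$ small enough. Solve a rule for its variable $\sigma\geq0$ if $b=1$, and put $\sigma=0$ if $b=0$.

Conversely, at a feasible point of $\F_0$ we have $t_i\ge d_i(x)$. The $n-\ell+1$ demand points placed in positions $\ell,\dots,n$ have $t_i\le\theta_\ell$. So $d_{(\ell)}(x)\le\theta_\ell$ for every $\ell$.
\end{proof}

The next lemma describes the effect of the rules and of the variables $w$ on a moment functional.

\begin{lemma}\label{lem:rules}
Let $L$ be a moment functional of order $r\ge2$ for $\F_1$.
\begin{enumerate}
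\item[(a)] Let $b\Rightarrow f\ge0$ be a rule with $\deg b\le r$ and $\deg f\le r$. If $b\approx1$, then $L(f)\ge0$. For a strict rule, $L(f)>0$.
\item[(b)] If $r\ge5$, the pairs $(o_{ii'},o_{i'i})$, $i<i'$, are selectors of degree $2$. If each of these polynomials is equivalent to a constant, then all the numbers $L(w_{i\ell})$ are binary.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (M2) and $b\approx1$, the value $L(f)$ equals $L(\sigma^2)$, or $L(\sigma^2)+L(\kappa^2)$ for a strict rule. Also $1=L(\kappa\kappa')^2\le L(\kappa^2)L(\kappa'^2)$, so $L(\kappa^2)>0$.

(b) By Lemma~\ref{lem:basic}(d), the product of two different entries in a row or in a column of $w$ is null. Hence
$$o_{ii'}+o_{i'i}\approx\Big(\sum_\ell w_{i\ell}\Big)\Big(\sum_{\ell'}w_{i'\ell'}\Big)\approx1.$$
Each term of $o_{ii'}o_{i'i}$ contains two different entries of row $i$ or of row $i'$, so this product is null. Similarly,
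$$w_{i\ell}\sum_{i'\ne i}o_{i'i}\approx w_{i\ell}\sum_{\ell'<\ell}\sum_{i'\ne i}w_{i'\ell'}\approx w_{i\ell}\sum_{\ell'<\ell}(1-w_{i\ell'})\approx(\ell-1)w_{i\ell}.$$
If $\sum_{i'\ne i}o_{i'i}$ is equivalent to a constant $c$, then $L(w_{i\ell})=0$ unless $\ell=c+1$. Since $\sum_\ell L(w_{i\ell})=1$, the claim follows.
\end{proof}

\subsection{Integer exponents}

\begin{theorem}\label{th:integer}
Let $\tau\geq1$ be an integer and let $r\ge(3\tau+1)pd+2\tau+4$. For every moment functional of order $r$ for $\F_1$, the first moments of the variables of $\F_0$ are a convex combination of feasible points of $\F_0$. Consequently $\rho_r(\F_1)=\rho$. If the functional is optimal, each point with positive weight in this combination gives an optimal location of the facilities.
\end{theorem}
\begin{proof}
Put $N=\tau pd$, so that $r\ge pd+3N+2\tau+4$. We apply Proposition~\ref{pr:dec} three times, each time to every functional produced by the preceding step. In each step we denote that functional by $L$ and take $\nu=0$ in Lemma~\ref{lem:helly}. By Lemma~\ref{lem:basic}(c), a variable that is equivalent to a constant remains so under the later conditionings.

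\emph{Signs.} The items are the triples $(i,j,k)$, with selectors $s_{ijk}$ and $1-s_{ijk}$. Attach to them the disjoint sets $\{x_{jk}\ge a_{ik}\}$ and $\{x_{jk}<a_{ik}\}$ of $\R^{pd}$. Let $h$ be a live pattern on $pd+1$ items. By \eqref{eq:live}, \eqref{r:sign} and Lemma~\ref{lem:rules}(a), the point $L^{b_h}(x)$ lies in all the sets chosen by $h$. Lemma~\ref{lem:helly} and Proposition~\ref{pr:dec}, with $m=pd$, give functionals of order $3N+2\tau+4$ under which each $s_{ijk}$ is equivalent to $0$ or $1$.

\emph{Allocations.} Let $\widetilde D_{ij}$ be obtained from $D_{ij}$ by replacing the variables $s$ with these constants. It is an affine function of the vector
$$y=(x_{jk}^l)_{j,\,k,\ 1\le l\le\tau},$$
which has $N$ components. The difference $D_{ij}-\widetilde D_{ij}$ is a sum of multiples, of degree at most $2\tau$, of null linear polynomials. So it is null under any conditioning of $L$ of order at least $2\tau+1$.

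The items are now the demand points $i$, with selectors $z_{ij}$. Attach to them the convex sets
$$C_{ij}=\{y\in\R^N:\ \widetilde D_{ij'}(y)\ge\widetilde D_{ij}(y)\text{ for } j'>j,\quad\widetilde D_{ij'}(y)>\widetilde D_{ij}(y)\text{ for } j'<j\}.$$
For fixed $i$ they are pairwise disjoint. Let $h$ be a live pattern on $N+1$ items. The functional $L^{b_h}$ has order at least $2\tau+2$. By \eqref{eq:live}, \eqref{r:alloc} and Lemma~\ref{lem:rules}(a), the point $L^{b_h}(y)$ lies in $C_{i,h_i}$ for each of these items. Lemma~\ref{lem:helly} and Proposition~\ref{pr:dec}, with $m=N$, give functionals of order $2N+2\tau+4$ under which each $z_{ij}$ is also equivalent to $0$ or $1$.

\emph{Sorting.} Replacing $s$ and $z$ by their constants turns $T_i$ into an affine function $\widetilde T_i$ of $y$. Since $\deg T_i\le2\tau+1$, the difference is null under any conditioning of order at least $2\tau+2$. The items are the pairs $i<i'$, with selectors $o_{ii'}$ and $o_{i'i}$ of degree $2$. Attach to them the disjoint convex sets $\{\widetilde T_i\ge\widetilde T_{i'}\}$ and $\{\widetilde T_i<\widetilde T_{i'}\}$. For a live pattern $h$ on $N+1$ items, $L^{b_h}$ has order $2\tau+2$. By \eqref{eq:live}, \eqref{r:sort} and Lemma~\ref{lem:rules}(a), the point $L^{b_h}(y)$ lies in all the chosen sets. As $2N+2\tau+4\ge2(N+2)+1$, Proposition~\ref{pr:dec} applies with $m=N$. It gives functionals of order $2\tau+4\ge6$ under which each $o_{ii'}$ is equivalent to a constant.

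For each of these final functionals, the first moments of $z$ and $w$ are binary, the latter by Lemma~\ref{lem:rules}(b). By Lemma~\ref{lem:basic}(a) its first moments give a feasible point of $\F_0$. This proves the first assertion. By Lemma~\ref{lem:valid} each such point has objective value at least $f_\lambda(x)\ge\rho$, and the other assertions follow.
\end{proof}

For the classical Euclidean models the sign and sorting rules can be omitted, and the order is smaller.

\begin{cor}\label{cor:euclid}
Let $\tau=2$ and $\lambda_1\ge\dots\ge\lambda_n\ge0$. Add to $\F_0$ only the equation $\kappa\kappa'=1$ and the rules \eqref{r:alloc}, with $D_{ij}=\sum_k(x_{jk}-a_{ik})^2$. Then the relaxation of order $p(d+1)+3$ has value $\rho$.
\end{cor}
\begin{proof}
The value is at most $\rho$, as in Lemma~\ref{lem:valid}. Each $D_{ij}$ is affine in $y=(x_j,\|x_j\|_2^2)_{j}$, which has $N=p(d+1)$ components. We carry out the allocation step of the last proof, noting that Lemma~\ref{lem:rules}(a) now needs only order $2$. It reduces the problem to a functional $L$ of order $3$ with $L(z)$ binary. Then $\bar x=L(x)$ belongs to $\K^p$, and $d_i(\bar x)\le L(t_i)$.

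Let $I$ be a set of $m$ demand points and put $W_\ell=\sum_{i\in I}w_{i\ell}$. Then $W_\ell^2\approx W_\ell$ and $\sum_\ell W_\ell\approx m$. Multiplying \eqref{c:sort} by $w_{i\ell}^2$ gives $L(w_{i\ell}t_i)\le L(w_{i\ell}\theta_\ell)$. Hence $\sum_{i\in I}L(t_i)\le\sum_\ell L(W_\ell\theta_\ell)$. Furthermore,
$$\sum_{\ell\le m}L(\theta_\ell)-\sum_\ell L(W_\ell\theta_\ell)=\sum_{\ell\le m}L\big((1-W_\ell)^2(\theta_\ell-\theta_m)\big)+\sum_{\ell>m}L\big(W_\ell^2(\theta_m-\theta_\ell)\big)\ge0.$$
Therefore $\sum_{\ell\le m}d_{(\ell)}(\bar x)\le\sum_{\ell\le m}L(\theta_\ell)$ for every $m$. Multiply by $\lambda_m-\lambda_{m+1}\ge0$, where $\lambda_{n+1}=0$, and add. This gives $\rho\le f_\lambda(\bar x)\le L(\sum_\ell\lambda_\ell\theta_\ell)$.
\end{proof}

\subsection{Rational exponents}

When $\tau$ is not an integer, the distances have no linearization of the kind used above. We replace Lemma~\ref{lem:helly} by a counting argument and the Nullstellensatz.

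\begin{theorem}\label{th:rational}
For all $p,d$ and rational $\tau\ge1$ there is a number $r^*(p,d,\tau)$ such that the conclusions of Theorem~\ref{th:integer} hold for all $r\ge r^*(p,d,\tau)$. This number does not depend on $n$, the demand points, the weights, $M$ or $\K$.
\end{theorem}
\begin{proof}
We treat the sign, allocation and sorting items together, as one family of selectors of degree $2$. Every $x\in\R^{pd}$ determines a pattern $h(x)$ on all of them, as in the proof of Lemma~\ref{lem:valid}. Call a pattern on $S$ \emph{realized} if it is the restriction of some $h(x)$.

The value of $h(x)$ at a sign item is given by the sign of one linear polynomial. At any other item it is determined by at most $4p^2$ comparisons $\|x_j-a_i\|_\tau\le\|x_{j'}-a_{i'}\|_\tau$. By the Tarski--Seidenberg theorem, such a comparison is a fixed semialgebraic condition on $(x_j,a_i,x_{j'},a_{i'})\in\R^{4d}$. So it is determined by the signs of at most $c$ polynomials in $x$ of degree at most $c$, where $c$ depends only on $d$ and $\tau$. By Theorem~\ref{th:warren}, at most $Cm^{pd}$ patterns are realized on any $m$ items, with $C=C(p,d,\tau)$. Fix $m$ with $Cm^{pd}<2^m$. The realized patterns on $m$ items are then too few to contain a pseudo-cube.

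Let $h$ be a pattern on a set $S$ of $m$ items that is not realized. Let $I$ be the set of the at most $2m$ demand points that occur in $S$. Form the system $\Sigma$ consisting of the following equations:
\begin{itemize}
\item $\kappa\kappa'=1$ and, for $i\in I$, the binary equations of $s_{ijk}$ and $z_{ij}$, the equation $\sum_jz_{ij}=1$, the equations of $\eta_{ijk}$ (if present), and the rules \eqref{r:sign} and \eqref{r:alloc};
\item $b_{e,h_e}=1$ for the sign and allocation items $e\in S$;
\item for each sorting item $e\in S$, the rule \eqref{r:sort} selected by $h_e$, with its factor $b_{e,h_e}$ deleted.
\end{itemize}
At a real solution of $\Sigma$, and for $i\in I$, the variables $s$ are the true signs, $D_{ij}=\|x_j-a_i\|_\tau^\tau$, and $z$ chooses the closest facility of least index. Then $h$ would be the restriction of $h(x)$. So $\Sigma$ has no real solution. Its number of variables, its number of equations and its degrees are bounded in terms of $p,d,\tau$. By Theorem~\ref{th:null} there is an identity
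\begin{equation}\label{eq:refute}
1+\sum_lq_l^2=\sum_{g\in\Sigma}c_g\,g,
\end{equation}
in which $q_l$, $c_g$ and $g$ have degree at most some $B=B(p,d,\tau)$.

Put $r^*=2m+B+6$, let $L\in\Lambda_r$ with $r\ge r^*$, and suppose that $h$ is live. Then $L^{b_h}$ has order at least $B+6$, and every $g\in\Sigma$ is null for it. For the first two kinds of equations this follows from Lemma~\ref{lem:basic}(b) and \eqref{eq:live}. For the third kind, write $g=b_{e,h_e}g+(1-b_{e,h_e})g$ and use the same two facts. Applying $L^{b_h}$ to \eqref{eq:refute} gives at least $1$ on the left and $0$ on the right, a contradiction.

Thus live patterns on $m$ items are realized, and they contain no pseudo-cube. Proposition~\ref{pr:dec}, with $m-1$ in place of $m$, decomposes $L$ into functionals of order at least $6$ under which all the selectors are equivalent to $0$ or $1$. We conclude as in the last paragraph of the proof of Theorem~\ref{th:integer}.
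\end{proof}

\begin{remark}
For fixed $p,d,\tau$ and $\K$, the exact relaxation is a single semidefinite program of size polynomial in $n$, generated from a compact formulation without enumerating any allocation. The proofs use no Archimedean assumption, no general position of the demand points and no uniqueness of the optimum. Convexity of $\K$ is used through Lemma~\ref{lem:basic}(a).
\end{remark}

\section{Lower bounds on the relaxation order}

We now show that Theorem~\ref{th:integer} cannot be improved in two respects. The rules cannot be dropped, and the order cannot be sublinear in $pd$.

\subsection{The formulation without rules}

The next proof reduces a symmetric family of localizing constraints to univariate interpolation, in the spirit of \cite{KLM20}.

\begin{theorem}\label{th:sqrt}
Let $p=d=1$ and $r\geq1$. For every even $n\ge32r^2+2$ there is an instance with $n$ distinct demand points and one nonzero weight such that $\rho_r(\F_0)<\rho$.
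\end{theorem}
\begin{proof}
Let $n=2m$, $\K=[0,1]$, $\lambda_m=1$ and $\lambda_\ell=0$ for $\ell\ne m$. For a small $\epsilon>0$, place $m$ equally spaced \emph{left} points from $-\epsilon$ to $0$, and $m$ equally spaced \emph{right} points from $1$ to $1+\epsilon$. Then $M\ge1$. Call the $m+1$ positions $\ell\ge m$ \emph{low} and the others \emph{high}. The $m+1$ smallest distances include those of a left point and of a right point, so $\rho\ge1/2$.

For $k\in\{1,\dots,m\}$ define a random point $X(k)$ as follows. Put
$$x=\frac12+\frac{k-2}{2m},\qquad z_i=1,\qquad t_i=u_i=v_i=\zeta_i=|x-a_i|.$$
By homogeneity we can take the auxiliary variables of \eqref{c:power} proportional to $t_i$. Put $\theta_\ell=x+\epsilon$ in the low positions and $\theta_\ell=1+\epsilon$ in the high ones. All these values are affine in $k$. Let $w$ be uniformly distributed over the permutation matrices that place exactly $k$ right points in low positions.

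The point $X(k)$ satisfies all the constraints of $\F_0$, except possibly
$$G=\theta_\ell+M(1-w_{i\ell})-t_i\ge0\qquad(i\text{ right},\ \ell\text{ low}).$$
For these, $G\ge2x-1+M(1-w_{i\ell})\ge w_{i\ell}(2x-1)$. Also $w_{i\ell}=1$ with probability $k/(m(m+1))$. Hence, for a polynomial $q$ of degree at most $r-1$, the expectation at $X(k)$ satisfies
\begin{equation}\label{eq:phi}
\mathrm E[q^2G]\ge\frac{k(k-2)\,\varphi(k)}{m^2(m+1)},\qquad\text{where }\varphi(k)=\mathrm E[\,q^2\mid w_{i\ell}=1\,]\ge0.
\end{equation}

The function $\varphi$ agrees on $\{1,\dots,m\}$ with a polynomial of degree at most $2r-2$. Indeed, given $w_{i\ell}=1$, a monomial in $w$ is either zero or the indicator of a partial assignment of the other points. Suppose that this assignment has $n_1,n_2,n_3,n_4$ pairs of the types right-low, left-low, right-high and left-high. Its conditional probability is a multiple, independent of $k$, of the product of falling factorials
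$$(k-1)_{n_1}(m+1-k)_{n_2}(m-k)_{n_3}(k-1)_{n_4}.$$

Put $J=2r$ and $k_j=4j^2+1\le m$ for $j=1,\dots,J$. Lagrange interpolation gives $\varphi(1)=\sum_jl_j\varphi(k_j)$, where
$$|l_j|=\prod_{j'\ne j}\frac{j'^2}{|j'^2-j^2|}=\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le2.$$
Let $L$ be the expectation under the mixture of $X(1)$, with weight $1$, and of the $X(k_j)$, with weights $2/(k_j(k_j-2))$, normalized to total mass one. By \eqref{eq:phi}, $L(q^2G)$ is at least a positive multiple of
$$-\varphi(1)+2\sum_j\varphi(k_j)\ge0.$$
All the other constraints hold pointwise, so $L\in\Lambda_r$. Finally, $L(2x-1)$ does not depend on $\epsilon$, and it is a positive multiple of
$$-1+\sum_j\frac2{k_j}<-1+\frac{\pi^2}{12}<0.$$
So $L(\theta_m)=L(x)+\epsilon<1/2$ for small $\epsilon$.
\end{proof}

Only scalar linear inequalities are ever violated in this construction. It therefore applies equally when the power inequalities in \eqref{c:power} are localized as scalar polynomials, as in \cite{BPE}. In contrast, Theorem~\ref{th:integer} with $\tau=1$ solves all these instances at order $10$.

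\subsection{The formulation with rules}

\begin{theorem}\label{th:pd}
Let $\tau>1$ be rational, let $d\ge2$, and let $1\le r\le(p(d-1)-6)/4$. There is an instance with nonnegative weights, in which $\K$ is a box, such that $\rho_r(\F_1)<\rho$.
\end{theorem}
\begin{proof}
Let $m$ be the largest odd integer not exceeding $p(d-1)$, so that $4r+5\le m$. Choose $m$ pairs $\gamma=(j,k)$ with $k\ge2$, order them, and write $\xi_\gamma=x_{jk}$. A \emph{group} is a triple $(\gamma,\gamma',\varepsilon)$ with $\gamma<\gamma'$ and $\varepsilon=\pm1$. Number the groups by $g=1,\dots,\Gamma$, where $\Gamma=m(m-1)$. Put $\epsilon=1/(8\Gamma)$ and $R_g=R-3g$. Since $\tau>1$, we can take $R$ so large that $R_\Gamma\ge2$ and $(t^\tau+d)^{1/\tau}\le t+\epsilon$ for all $t\ge R_\Gamma-1$.

\emph{The instance.} Let $c_j=9jR\,\e_1$ and $\K=[0,9(p+1)R]\times[-1,1]^{d-1}$. There are $2p$ \emph{anchors} $c_j\pm R\,\e_1$. In addition, the $g$-th group, with $\gamma=(j,k)$ and $\gamma'=(j',k')$, contributes the two demand points $c_j+\varepsilon R_g\e_k$ and $c_{j'}+\varepsilon R_g\e_{k'}$. The nonzero weights are $\lambda_1=\Gamma$ and $\lambda_{2p+2g}=1$ for $g=1,\dots,\Gamma$.

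Call $x\in\K^p$ \emph{aligned} if $x_{j1}=9jR$ for all $j$. For aligned $x$, a demand point constructed from $c_j$ is closest to $x_j$. The anchors are at distances in $[R,R+\epsilon]$. The point $c_j+\varepsilon R_g\e_k$ is at a distance between $R_g-\varepsilon x_{jk}$ and $R_g-\varepsilon x_{jk}+\epsilon$. Thus the anchors occupy the first $2p$ positions, the $g$-th group occupies positions $2p+2g-1$ and $2p+2g$, and
\begin{equation}\label{eq:group}
0\le d_{(2p+2g)}(x)-\big(R_g-\max\{\varepsilon\xi_\gamma,\varepsilon\xi_{\gamma'}\}\big)\le\epsilon.
\end{equation}
The sum of the maxima over all groups is $\Phi(\xi)=\sum_{\gamma<\gamma'}|\xi_\gamma-\xi_{\gamma'}|$. This convex function attains its maximum over $[-1,1]^m$ at a vertex. Since $m$ is odd, the maximum is $(m^2-1)/2$.

\emph{The optimal value.} Put $A=\Gamma R+\sum_gR_g\le2\Gamma R$. We claim that
\begin{equation}\label{eq:opt}
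\rho\ge A-(m^2-1)/2.
\end{equation}
Let $x\in\K^p$. If for some $j$ no facility has its first coordinate within $3R$ of $9jR$, then $d_{(1)}(x)\ge2R$ and $f_\lambda(x)\ge A$. Otherwise we can relabel the facilities so that $\Delta=\max_j|x_{j1}-9jR|\le3R$. For an index $j$ attaining $\Delta$, one anchor of $c_j$ is at distance at least $R+\Delta$ from $x_j$ and at least $5R$ from the other facilities. So $d_{(1)}(x)\ge R+\Delta$. Resetting the first coordinates gives an aligned $x'$, and changes every sorted distance by at most $\Delta$. By \eqref{eq:group},
$$f_\lambda(x)\ge\Gamma(R+\Delta)+\sum_g\big(d_{(2p+2g)}(x')-\Delta\big)\ge A-\Phi(\xi),$$
which proves \eqref{eq:opt}.

\emph{The moment functional.} For $\xi\in\{-1,1\}^m$, take the aligned $x$ with these coordinates. If one coordinate $x_{jk}$ with $k\ge2$ was not chosen, set it to $1$. Extend $x$ to a feasible point $X(\xi)$ of $\F_1$ as in Lemma~\ref{lem:valid}. Use the same $\kappa$ for all $\xi$, and choose the auxiliary variables of each power inequality as functions of its three arguments.

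Each demand point has at most one nonzero coordinate among the last $d-1$, and all these coordinates of the facilities have modulus $1$. Hence each distance $\|x_j-a_i\|_\tau$ depends on at most one coordinate of $\xi$. The allocation is constant. The anchors are all at the same distance, so their positions are constant too. The order within a group depends on the two coordinates of that group, and $o_{ii'}$ is constant unless $i$ and $i'$ form a group. It follows that every variable of $X(\xi)$, including each $\sigma$, depends on at most two coordinates. Moreover, every matrix $G(X(\xi))$ depends on at most four. For the last inequality of \eqref{c:power} this holds because its slack is identically zero.

Define $L(q)=\E\big(q(X(\xi))\big)$, with $\E$ as in Theorem~\ref{th:GL}. Substituting $X(\xi)$ at most doubles degrees, so $L$ is well defined and satisfies (M1). It satisfies (M2) because the equations vanish identically on the cube. For (M3), write $Q^TGQ=\|G^{1/2}Q\|_2^2$ on the cube. The entries of $G^{1/2}Q$ have degree at most $4+2(r-1)\le(m-1)/2$ in $\xi$. Thus $L\in\Lambda_r$.

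A nonnegative function of two coordinates is the square of a function of degree at most two. So $\E$ preserves the inequalities \eqref{eq:group}, as well as $\theta_1\le R+\epsilon$. On the cube $|\xi_\gamma-\xi_{\gamma'}|=1-\xi_\gamma\xi_{\gamma'}$, whence $\E(\Phi)=\binom m2\frac m{m-1}=m^2/2$. Therefore
$$\rho_r(\F_1)\le A+2\Gamma\epsilon-\frac{m^2}2=A-\frac{m^2}2+\frac14,$$
and by \eqref{eq:opt} this is smaller than $\rho$.
\end{proof}

\section{Conclusions}

Once closest allocation and sorting are stated as constraints, the moment hierarchy solves the continuous multifacility ordered median problem exactly, for nonnegative weights, rational $\ell_\tau$-norms and compact semidefinite representable convex domains, at an order that does not depend on the demand points. For every fixed integer $\tau\ge2$ and all $d\ge2$, the worst-case order is $\Theta(pd)$. Without these constraints it can be $\Omega(\sqrt n)$ for one facility on a line. The underlying reason, isolated in Theorem~\ref{th:general}, is that for disjoint convex alternatives the order is bounded by the dimension in which they are separated, whatever the number of binary variables.

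Two questions remain open. We do not know whether the order is linear in $pd$ for noninteger $\tau$. Nor do we know whether the two lower bounds hold for nonincreasing weights, in particular for the $p$-median.

\end{document}
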